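# Constant Mutual Information: What a Well-Regulated System Can Imitate

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information surprise is meant to fire when an input–output system stops being *well regulated*. The joint law of a well-regulated system may drift, but its mutual information stays at one level. We ask which data streams such a system can imitate exactly.

For a stream with law $P$, the possible levels form an interval $[0,R(P)]$. We show that $R(P)$ equals the convex program
$$A(P)=\min_v \mathbb E[-\log(v_X+v_Y)]$$
up to an error of $\min\{\log 2,\,O(A(P)^{-2})\}$, where $v$ is one probability vector on the union of the two alphabets. The order of the error is optimal, and deciding whether the error is zero is NP-hard.

If both marginals must also stay fixed, the interval starts at the mutual information of $P$ and ends at most two bits below $A(P)$. The constant two is optimal. It follows that the three interaction informations of Li and El Gamal always lie within two bits of one another. Finally, we give a test sequence that is valid for every well-regulated system at a given level $c$. It detects every detectable change, except possibly those with $A$ in a band of width $O(c^{-2})$.

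## 1 Introduction

In August 2025, Wang, Zeng, Liu and Ding [1] proposed that an autonomous system should monitor the mutual information between its inputs and outputs. A robot that explores a new region changes the distribution of its own data, so a detector built on stationarity will raise alarms during normal operation. The authors therefore adopt a weaker null hypothesis. Observations are independent, their joint law may change over time, and only its mutual information must stay constant. They call such a system well regulated.

How much can this hypothesis explain? Let the input be a uniform digit and let the output be $y=x+s_t \bmod 10$. For every sequence of shifts $s_t$, the system is well regulated at level $\log 10$. If the shifts are drawn at random and hidden from the observer, its data are exactly those of two independent digits. A perfectly informative system can thus imitate a useless one.

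This example depends on uniformity. A system that repeats a single observation, for instance, cannot be imitated at any positive level. We therefore ask: **given the law of a data stream, at which levels can a well-regulated system produce it?** The answer determines what any surprise measure can detect under this null hypothesis.

We answer the question with a variant of Shannon surprise. The observer makes one random guess from the pooled alphabet of inputs and outputs, and succeeds if the guess names either half of the observed pair. The least expected Shannon surprise of this success is, up to a small error, the highest compatible level. Our main results are Theorems 2 and 3, which give the sharp order of this error under free drift and its sharp size when the marginals are fixed.

Section 2 reviews the closest earlier work. Section 3 states the results and derives a test sequence. Section 4 works through four scenarios, and Section 5 concludes. All proofs are in the Appendix.

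## 2 Existing Bounds and Their Limitations

We first fix notation. The alphabets $\mathcal X$ and $\mathcal Y$ are finite and disjoint, and
$$V=\mathcal X\cup\mathcal Y,\qquad d=|V|,\qquad k=\min\{|\mathcal X|,|\mathcal Y|\}.$$
We regard a pair $e=(x,y)$ as an edge of a bipartite graph on $V$. For a nonnegative array $r$ on edges, $r(G)$ is its sum over an edge set $G$, $|r|$ is its total mass, and $r_u=\sum_{e\ni u}r(e)$ is its marginal at a symbol $u$. A *law* is an array of mass one. Its mutual information is
$$I(r)=\sum_{e=(x,y)} r(e)\log\frac{r(e)}{r_xr_y}.$$
Logarithms are natural, so one bit is $\log 2$. Mixtures are finite, and constants in $O(\cdot)$ are absolute.

### The Family of Change Tests

The test in [1] places a band around the increment of the plug-in mutual information. The band is centered by assuming either that no symbol repeats or that a noise-free map is oversampled. It therefore does not cover every well-regulated system. Kang and Seo [2] calibrate a detector of dependence changes by permuting pairs or blocks. Ramdas [3] characterizes change detectability in i.i.d. models. Here the law may change at every step even under the null hypothesis.

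### The Family of Interaction Informations

Writing $P$ as a mixture is the same as introducing an auxiliary variable $W$. The average mutual information of the components is then $I(X;Y\mid W)$. Li and El Gamal [4] study the maximum of $I(X;Y\mid W)-I(X;Y)$ in three versions:

- $G_{\rm NNI}$ places no constraint on $W$.
- $G_{\rm PNI}$ requires $W$ to be independent of $X$.
- $G_{\rm PPI}$ requires $W$ to be independent of $X$ and independent of $Y$.

Their Proposition 3 gives
$$0\le G_{\rm PPI}\le G_{\rm PNI}\le G_{\rm NNI}\le \min\{H(X),H(Y)\}-I(P).\tag{1}$$
For *independent* $X$ and $Y$, it also gives $G_{\rm PPI}\ge B(P)-\log 2$, where
$$B(P)=\mathbb E_P\min\{-\log P_X,\,-\log P_Y\}$$
is the expected smaller marginal Shannon surprise.

Rassouli, Rosas and Gündüz [5] treat the version with fixed marginals by a linear program over all vertices of a transportation polytope. Matveev and Romashchenko [6] study the entropy profiles of all extensions of a pair by an auxiliary variable.

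### Reflection

These results constrain an average over components, whereas a well-regulated system must reach its level in every component. Even for averages, the upper bound in (1) can be too large by an unbounded amount, as Scenario 4 will show. We need a quantity that is accurate for every $P$, and a decomposition in which every component nearly attains it.

## 3 Compatible Levels

### 3.1 A Definition of Imitation

**Definition 1.** A *system* is a sequence of laws $(P_t)$ from which pairs are drawn independently. It is *well regulated at level $c$* if $I(P_t)=c$ for all $t$.

A level $c$ is *compatible* with a law $P$ if $P$ is a mixture of laws that all have mutual information $c$. We write $L(P)$ for the set of compatible levels. We write $L_x(P)$ if every component must have the input marginal of $P$, and $L_{xy}(P)$ if every component must have both marginals of $P$.

Fix $c$ and $\rho\in(0,1)$. A stopping rule is *valid* if it stops with probability at most $\rho$ on every system that is well regulated at level $c$. Parts (b) and (c) below are an instance of the classical principle that testability depends on the convex hull of the null hypothesis [7].

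**Proposition 1.**

(a) *There are numbers $R_{xy}(P)\le R_x(P)\le R(P)$ such that*
$$L(P)=[0,R(P)],\qquad L_x(P)=[I(P),R_x(P)],\qquad L_{xy}(P)=[I(P),R_{xy}(P)].$$
*If $P$ is a mixture of laws with mutual information at least $c$, then $R(P)\ge c$. The same holds for $R_x$ and $R_{xy}$ under the corresponding marginal constraints.*

(b) *If $c\in L(Q_t)$ for all $t$, every valid rule stops with probability at most $\rho$ on the system $(Q_t)$.*

(c) *Some valid rule stops almost surely whenever $Q_t=Q$ for all large $t$ and $c\notin L(Q)$.*

*If all laws have a prescribed input marginal, (b) and (c) hold with $L_x$. If both marginals are prescribed, they hold with $L_{xy}$.*

It remains to find the upper endpoints.

### 3.2 Bounding the Highest Level

For a probability vector $v$ on $V$, define the *pooled surprise* $S_v$ and its least expectation by
$$S_v(x,y)=-\log(v_x+v_y),\qquad A(P)=\min_v\ \mathbb E_P S_v.$$
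This is a convex program in $d$ variables. It solves the averaged problem exactly.

**Theorem 1.** *For every law $P$,*
$$\max_W I(X;Y\mid W)=A(P),\qquad\text{and}\qquad B(P)\le A(P)\le B(P)+\log 2.$$

We have not found this identity stated, but it can be assembled from earlier work. Li and El Gamal note that an optimal $W$ may be taken to make $X$ and $Y$ functions of each other. The remaining optimization is the Körner entropy of a bipartite line graph, to which the entropy splitting theorem of [8] applies. We give a short direct proof, because we need both its decomposition and its equality case.

The next theorem passes from the average to every component.

**Theorem 2.**

(a) *There is an absolute constant $C$ such that, for all alphabets and all $P$,*
$$0\le A(P)-R(P)\le\min\Big\{\log 2,\ \frac{C}{A(P)^2}\Big\}.$$

(b) *There are laws $P_N$ with $A(P_N)\to\infty$ and*
$$\liminf_{N\to\infty} A(P_N)^2\,\big(A(P_N)-R(P_N)\big)>0.$$

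(c) *Given $P$ with rational entries, it is NP-hard to decide whether $R(P)=A(P)$.*

One might expect this freedom to come from the drift of the marginals. At most two bits of it do.

**Theorem 3.** *For every law $P$,*
$$R_{xy}(P)\ \ge\ B(P)-\log 2\ \ge\ A(P)-2\log 2.$$
*Moreover, with suprema over all finite alphabets and all laws,*
$$\sup_P\,\big(A(P)-R_{xy}(P)\big)=\sup_P\,\big(G_{\rm NNI}-G_{\rm PPI}\big)=2\log 2.$$

The first inequality extends the lower bound of [4] from independent pairs to all pairs, and from the average to every component, with the same constant. Together, the theorems place all three upper endpoints within one bit of the explicit quantity $B(P)$.

### 3.3 Which Changes Can an Alarm Report?

Suppose a system runs at a known level $c$ and then switches permanently to a law $Q$. By Proposition 1, the change is detectable exactly when $c$ is not compatible with $Q$.

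**A rise in mutual information.** Under free drift, $I(Q)>c$ implies $c\in L(Q)$. No valid rule can detect the rise, however large it is. If the input marginal is held fixed, every rise is detectable.

**A fall in mutual information.** Under free drift, the fall is detectable if $A(Q)<c$. It is undetectable if
$$A(Q)\ge c+\min\{\log 2,\ C/c^2\},\tag{2}$$
even when $I(Q)=0$. Holding both marginals fixed moves this boundary by at most two bits. In that case the imitating system keeps $H(X)$, $H(Y)$ and $H(Y\mid X)$ constant, and these are all three of the diagnostics used by the reaction policy in [1].

**An unknown level.** Under free drift, zero is compatible with every law. A rule that must be valid at all levels can therefore detect nothing.

| Held fixed besides the level | Lowest compatible level | Distance from highest compatible level to $A(Q)$ |
|---|---|---|
| Nothing | $0$ | at most $\min\{\log 2,\ C/A(Q)^2\}$, optimal order |
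| Input marginal | $I(Q)$ | at most $2\log 2$ |
| Both marginals | $I(Q)$ | at most $2\log 2$, optimal constant |

### 3.4 A Test Sequence

Let $\hat A_{n,m}$ be the value of $A$ at the empirical law of the $m$ most recent pairs at time $n$. Put $\sigma=1+\log k$, $\rho_n=\rho/(n^2(n+1))$, and
$$\tau(m,\alpha)=\frac1m\Big[\log\binom{m+d-1}{d-1}+\log\frac2\alpha\Big]+\sigma\sqrt{\frac{2\log(2/\alpha)}{m}}.$$
The rule stops at the first $n$ for which some $1\le m\le n$ satisfies
$$\hat A_{n,m}<c-\tau(m,\rho_n).$$

**Theorem 4.** *This rule is valid. Suppose that the $m$ most recent pairs at time $n$ have law $Q$, with $A(Q)=c-\eta<c$ and $\tau(m,\rho_n)\le\eta/2$. Then the rule has stopped by time $n$ with probability at least $1-4\sigma^2/(m\eta^2)$.*

Up to logarithmic factors, the delay is at most of order $d/\eta+1/\eta^2$. It grows with the number of symbols rather than the number of pairs. By (2), any change that is detectable under free drift but not covered by Theorem 4 satisfies $c\le A(Q)<c+C/c^2$.

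## 4 Scenario Analysis

The first three scenarios come from the example $y=x\bmod 10$ in [1]. We take the input to be uniform on a whole number of decades.

**Scenario 1: Repeated Sampling.** A system at level $\log 10$ begins to repeat the pair $(7,7)$. The new law has $A=0$, so the test sequence detects the change.

**Scenario 2: Outputs Replaced by Noise.** The output becomes an independent uniform digit. This law is the uniform mixture of the ten maps $y=x+s\bmod 10$, which share their marginals and have mutual information $\log 10$. The change is undetectable. Any rule that fires on this stream fires with at least the same probability on some well-regulated system.

**Scenario 3: Noise Removed.** The same change occurs in reverse, starting at level zero. It is undetectable under free drift and detectable when the input marginal is fixed.

**Scenario 4: Noise with a Heavy Tail.** Let $p(i)\propto 1/i$ on $\{1,\dots,N\}$. For $X\sim p$, the ratio $-\log p(X)/\log N$ is bounded and converges in law to the uniform distribution on $[0,1]$. The system $Y=X$ therefore has level $(\frac12+o(1))\log N$.

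Now replace $Y$ by an independent copy of $X$. Neither marginal entropy changes, so the bound (1) does not exclude the old level. However, the minimum of two independent uniform variables has mean $\frac13$, so
$$A=B+O(1)=\big(\tfrac13+o(1)\big)\log N.$$
For large $N$, the test sequence detects the change.

**Summary.** In Scenarios 2 and 4, a noiseless relation is replaced by independence. Only the second of these changes is detectable, and the pooled surprise distinguishes the two cases.

## 5 Conclusion

We determined the levels at which a well-regulated system can imitate a given stream, with an error of optimal order under free drift and an optimal constant under fixed marginals. Within one bit, the highest level is the expected smaller marginal Shannon surprise. A rise in mutual information cannot be detected under free drift, but it can once the input marginal is fixed. We have not determined the best constant when only the input marginal is fixed.

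A continuous formulation, suggested as future work in [1], will need a narrower null hypothesis. Suppose both marginals of $P$ have no atoms. Draw finitely many independent pairs from $P$ and give them fixed weights of entropy $c$. The resulting random law almost surely has mutual information $c$, and its mean is $P$. Imitation is then possible at every level.

## Appendix

We prove the results in the order in which they were stated.

### Proof of Proposition 1

**(a)** All three sets contain $I(P)$. They are compact, because $I$ is continuous and Carathéodory's theorem bounds the number of components needed.

Suppose $P=\sum_i\lambda_ir_i$ and $I(r_i)\ge c>I(P)$ for all $i$. By continuity, there are $t_i\in(0,1]$ such that $r_i'=t_ir_i+(1-t_i)P$ has mutual information $c$. Then
$$\sum_i\frac{\lambda_i}{t_i}\,r_i'=\Big(\sum_i\frac{\lambda_i}{t_i}\Big)P,$$
so $c$ is compatible with $P$. This operation preserves any marginal that the $r_i$ share with $P$.

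For $0\le c<I(P)$, apply the same operation to the decomposition of $P$ into point masses. This shows that $c\in L(P)$. With the input marginal fixed, mutual information is convex, so no level below $I(P)$ is compatible.

**(b)** Independently for each $t$, draw a component $P_t$ from a decomposition of $Q_t$ at level $c$, and then draw a pair from $P_t$. Given $(P_t)$, the system is well regulated, so a valid rule stops with probability at most $\rho$. Unconditionally, the pairs are independent with laws $Q_t$.

**(c)** Let $K$ be the compact convex hull of the admissible laws with mutual information $c$. Under the null hypothesis, the expectation of the empirical law $\hat P_n$ lies in $K$. Define $\varepsilon_n$ by
$$2|\mathcal X||\mathcal Y|e^{-2n\varepsilon_n^2}=\frac{\rho}{n(n+1)}.$$
Stop when the maximum-norm distance from $\hat P_n$ to $K$ exceeds $\varepsilon_n$. Hoeffding's inequality and a union bound give validity. Under the alternative, $\hat P_n\to Q\notin K$ almost surely while $\varepsilon_n\to0$. ∎

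### Proof of Theorem 1

Write $w(e)=w_v(e)=v_x+v_y$. A *fractional matching* is a nonnegative array $z$ with $z_u\le1$ for all $u\in V$. We use the standard fact that every fractional matching of a bipartite graph is a convex combination of indicators of matchings [9, Chapter 18].

**Lemma 1.** *Let $r$ be a law, and let $z$ be a fractional matching with the same support. For every $v$,*
$$\mathbb E_r\log\frac zr\le\mathbb E_rS_v.$$
*Equality requires $z_u=1$ whenever $v_u>0$. In particular, $I(r)\le\mathbb E_rS_v$ and $B(r)\le\mathbb E_rS_v$.*

*Proof.* We may assume that $w>0$ on the support of $r$. By Jensen's inequality,
$$\mathbb E_r\log\frac{wz}{r}\le\log\sum_e w(e)z(e)=\log\sum_uv_uz_u\le0.$$
For the last two claims, take $z(e)=r(e)^2/(r_xr_y)$ and $z(e)=r(e)/\max\{r_x,r_y\}$, respectively. Both are at most $r(e)/r_u$ at either endpoint $u$ of $e$, so both are fractional matchings. ∎

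Call a matching $M$ *full* if it covers every symbol with $v_u>0$, or equivalently if $w(M)=1$. In that case $s_M=w\mathbf 1_M$ is a law under which input and output determine each other. Hence
$$I(s_M)=H(s_M)=\mathbb E_{s_M}S_v.\tag{3}$$

**Lemma 2.** *Let $v$ attain $A(P)$. Then the array $z=P/w$, set to zero off the support of $P$, is a fractional matching. Moreover, $P$ is a mixture of laws $s_M$, where each $M$ is a full matching in the support of $P$.*

*Proof.* The minimum exists by lower semicontinuity. It is finite, so $w>0$ on the support of $P$. Move $v$ toward the point mass at $u$. The derivative of $\mathbb E_PS_v$ is $1-z_u$, and it must be nonnegative. Hence $z$ is a fractional matching, and $z=\sum_M\lambda_M\mathbf 1_M$ with positive weights summing to one.

Every matching has $w(M)\le1$, while $\sum_M\lambda_Mw(M)=\sum_eP(e)=1$. So each $M$ is full, and $P=wz=\sum_M\lambda_Ms_M$. ∎

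By Lemma 1, every decomposition of $P$ has average mutual information at most $A(P)$. Lemma 2 and (3) give a decomposition that attains this value. Lemma 1 also gives $B(P)\le A(P)$, and the choice $v_u=P_u/2$ gives $A(P)\le B(P)+\log2$. ∎

### Proof of Theorem 2(a)

Theorem 1 gives $R\le A$. Fix an optimal $v$, and write $A=A(P)$ and $S=S_v$. For $\varphi(t)=-t\log t$ and $a,b\ge0$,
$$\varphi(a)+\varphi(b)-(a+b)\log2\ \le\ \varphi(a+b)\ \le\ \varphi(a)+\varphi(b).\tag{4}$$
Every component in Lemma 2 therefore has mutual information in $[H(v)-\log2,\,H(v)]$. Their average is $A$, so each is at least $A-\log 2$. Proposition 1(a) gives $R\ge A-\log2$.

It remains to prove $R\ge A-O(A^{-2})$ when $A$ exceeds a large absolute constant. We cut pairs of matchings into short pieces and recombine them, a device familiar from rounding algorithms [10, 11]. One piece is left over, and it may carry constant mass. The exponent two comes from rescaling that piece.

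For an array $r$ on the support of $P$, put
$$\Lambda(r)=\sum_er(e)\,(A-S(e)),$$
and call $r$ *balanced* if $\Lambda(r)=0$. The law $P$ is balanced. Let $r\neq0$ be balanced, with support $G$. Using $-|r|\log|r|\le1-|r|$, we obtain
$$|r|\,\big(A-I(r/|r|)\big)=\sum_Gr\log\frac{r_xr_y}{rw}-|r|\log|r|\ \le\ T_1+T_2+T_3,\tag{5}$$
where
$$T_1=\sum_Gr\log\frac{r_xr_y}{r^2},\qquad T_2=\sum_G\Big(r\log\frac rw-r+w\Big),\qquad T_3=1-w(G).$$
We will write $P$ as a convex combination of balanced arrays with $|r|\ge\frac12$ and $T_1+T_2+T_3\le O(A^{-2})$. Normalizing these arrays and applying (5) and Proposition 1(a) then completes the proof.

**Step 1. Reduce to two matchings.** The weights in Lemma 2 lie in a simplex and satisfy the single linear equation $\Lambda=0$. Every vertex of this slice has at most two nonzero coordinates. It therefore suffices to decompose a balanced law
$$\theta s_{M_1}+(1-\theta)s_{M_2},$$
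where $M_1$ and $M_2$ are full.

**Step 2. Cut them into short segments.** The symmetric difference $F=M_1\triangle M_2$ consists of alternating paths and cycles. A vertex of degree one in $F$ is missed by one of the two full matchings, so it has $v_u=0$. For a vertex of degree two, let $b(u)$ be the sum of $w$ over its two edges. Then $v_u\le b(u)$ and $\sum_ub(u)\le2w(F)\le4$.

Set $\ell=\lceil A^4\rceil$. In each component with at least $\ell$ vertices of degree two, divide those vertices into consecutive runs of length between $\ell$ and $2\ell-1$. In each run, mark a vertex with the least $b(u)$. Then
$$\beta:=\sum_{u\text{ marked}}b(u)\le4/\ell\le4A^{-4}.$$
Cutting at the marked vertices partitions the edges of $F$ into *segments*. Each segment has at most $4\ell$ edges and contains at most two marked vertices. The two edges at an unmarked vertex of degree two lie in the same segment.

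Give each segment $J$ a number $\xi_J\in[0,1]$, and define
$$r_\xi=\begin{cases}w&\text{on }M_1\cap M_2,\\ \xi_J\,w&\text{on }M_1\cap J,\\ (1-\xi_J)\,w&\text{on }M_2\cap J.\end{cases}$$
This array is affine in $\xi$, and $\xi\equiv\theta$ gives the law from Step 1. The balanced $\xi$ form a slice of a cube by one affine equation. At every vertex of this slice, at most one coordinate lies strictly between $0$ and $1$.

It suffices to treat such a vertex. Let $J$ be its exceptional segment, with $J=\emptyset$ if there is none. Let $U$ be the vertex set of $J$, and let $\mu=\sum_{u\in U}v_u$. Note that $w(M_i\cap J)\le\mu$ for $i=1,2$.

**Step 3. Resolve the exceptional segment.** If $\mu\le A^{-2}$, call the segment *light* and keep $r=r_\xi$.

Otherwise call it *heavy*, and put
$$\Phi=\sum_{u\in U}\varphi(v_u),\qquad D_i=\Lambda(w\mathbf 1_{M_i\cap J}).$$
The matching $M_i\cap J$ covers every $u\in U$ with $v_u>0$, except for at most two marked vertices of total $v$-mass at most $\beta$. By (4), and because $\varphi$ increases on $[0,1/e]$,
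$$\mu-\beta\le w(M_i\cap J)\le\mu,\qquad \Phi-2\varphi(\beta)-\mu\log2\le\sum_{e\in M_i\cap J}\varphi(w(e))\le\Phi.$$
Both $A\beta$ and $\varphi(\beta)$ are $O(A^{-3})$, and hence $O(\mu)$. Therefore
$$D_i=A\mu-\Phi+O(\mu).$$
The segment is short, so concavity of $\varphi$ gives
$$0\le\Phi\le\mu\log\frac{|U|}{\mu}\le\mu\log\big((4\ell+1)A^2\big)=O(\mu\log A).$$
For large $A$, it follows that $D_1,D_2\ge A\mu/2$ and $D_1/D_2=1+O(1/A)$.

Let $D=\xi_JD_1+(1-\xi_J)D_2$ and $t_i=D/D_i=1+O(1/A)$. Define $r^{(i)}$ to equal $r_\xi$ off $J$, to equal $t_iw$ on $M_i\cap J$, and to vanish on the rest of $J$. The segment contributes $D$ to each of $\Lambda(r_\xi)$, $\Lambda(r^{(1)})$ and $\Lambda(r^{(2)})$, so both new arrays are balanced. Moreover,
$$r_\xi=\frac{\xi_J}{t_1}\,r^{(1)}+\frac{1-\xi_J}{t_2}\,r^{(2)},$$
and the two coefficients sum to one.

**Step 4. Bound the loss.** Let $r$ be an array obtained in Step 3, with support $G$. Then $r\le2w$, and $r=w$ on $G\setminus J$.

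We can write $T_1=\sum_u\sum_{e\ni u}r(e)\log(r_u/r(e))$. A vertex of degree one in $G$ contributes zero, and a vertex of degree two contributes at most $r_u\log2$. A vertex of degree two is either marked or has both edges in a light exceptional segment. In the light case, $r(J)\le\mu\le A^{-2}$. Hence
$$T_1\le(2\beta+2A^{-2})\log2.$$

Only $J$ contributes to $T_2$, and $t\log t-t+1\le(t-1)^2$. In the light case, $T_2\le w(J)\le2A^{-2}$. In the heavy case, $T_2\le\mu(t_i-1)^2=O(A^{-2})$.

Every unmarked vertex with $v_u>0$ is covered by $G$, so $T_3\le\beta$. Finally,
$$|r|\ge w(G)-O(1/A)\ge1-\beta-O(1/A)\ge\tfrac12.\qquad∎$$

### Proof of Theorem 2(b) and (c)

Both parts use the law $Z$ that gives masses $\frac14,\frac12,\frac14$ to
$$e_1=(x_1,y_1),\qquad e_2=(x_1,y_2),\qquad e_3=(x_2,y_2).$$
It is the average of $Z_0$, the point mass at $e_2$, and $Z_1$, the uniform law on $\{e_1,e_3\}$. Let $v$ give mass $\frac12$ to each of $x_1$ and $y_2$. For a law $r$ on these three edges with $t=r(e_2)$, the gap in Lemma 1 is
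$$\delta(r)=\mathbb E_rS_v-I(r)=(1-t)\log2-I(r)\ge0.$$

This gap vanishes exactly at $Z_0$ and $Z_1$. Indeed, if $t=0$, it vanishes only when $r(e_1)=r(e_3)$. If $t>0$, equality in Lemma 1 requires $z_{x_1}=z_{y_2}=1$ for $z=r^2/(r_xr_y)$. These two conditions force $r(e_3)=0$ and $r(e_1)=0$.

Next, place several laws on disjoint sets of symbols, with block weights $m_j$, and combine their vectors $v$ with the same weights. A law $r$ with block weights $m_j'$ and conditional laws $r^{(j)}$ has $I(r)=H(m')+\sum_jm_j'I(r^{(j)})$. Hence
$$\mathbb E_rS_v-I(r)=D_{\rm KL}(m'\|m)+\sum_jm_j'\,\delta_j(r^{(j)}),\tag{6}$$
where $\delta_j\ge0$ is the gap in block $j$. In both constructions below, $P$ is a mixture of laws for which (6) vanishes. Theorem 1 then shows that $v$ is optimal.

**Part (b).** Give weight $\frac12$ to $Z$ and weight $\frac12$ to the uniform law on a matching with $N$ edges. On the second block, let $v$ be uniform over the inputs. The resulting law $P_N$ has
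$$A=\tfrac12\log N+\tfrac54\log2.$$
Put $\gamma=A-R$, and draw a random component $r$ from a decomposition at level $R$. Let $a$ be its weight on the first block, let $r'$ be its conditional law there (arbitrary if $a=0$), and let $t=r'(e_2)$.

The gap $\Delta=\mathbb E_rS_v-I(r)$ has mean $\gamma$. By (6) and Pinsker's inequality,
$$\Delta\ge2\big(a-\tfrac12\big)^2+a\,\delta(r').\tag{7}$$
Since $I(r)=A-\gamma$, we also have
$$\Delta-\gamma=\mathbb E_rS_v-A=\big(\tfrac12-a\big)\log N+\big(a(1-t)-\tfrac14\big)\log2.\tag{8}$$

Suppose that $\gamma\log^2N\to0$ along a subsequence. By (7), $(a-\frac12)\log N\to0$ in probability. The left side of (8) tends to zero in $L^1$, so $t\to\frac12$ in probability. The function $\delta$ is continuous and positive on the compact set $\{\frac14\le t\le\frac34\}$. Thus the mean of $a\,\delta(r')$ stays bounded away from zero. This contradicts (7), because $\gamma\to0$.

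**Part (c).** We reduce from PARTITION, which is NP-complete [12]. Given positive integers $n_1,\dots,n_s$, take $s$ disjoint copies of $Z$ with weights $m_j=n_j/\sum_in_i$. Then $A=H(m)+\frac12\log2$.

Suppose $R=A$. In a decomposition at this level, the gap (6) has mean zero, so it vanishes for every component. Each component therefore has block weights $m$, uses $Z_1$ on some set $T$ of blocks, and uses $Z_0$ on the others. Its mutual information is
$$H(m)+\log2\sum_{j\in T}m_j,$$
so $\sum_{j\in T}m_j=\frac12$. Conversely, such a set $T$ and its complement give two laws at level $A$ whose average is $P$. ∎

### Proof of Theorem 3

**Step 1. The lower bound.** We use the sparsity of the vertices of a polytope, in the manner of [13]. Consider the laws $r$ that are supported within the support of $P$, have the marginals of $P$, and satisfy the one further equation
$$\sum_er(e)\log\frac1{\max\{P_x,P_y\}}=B(P).\tag{9}$$
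They form a polytope containing $P$. Let $r$ be a vertex, with support $G$.

The graph $G$ contains at most one cycle. Otherwise, alternating signs around two distinct cycles would give two linearly independent arrays with zero marginals. Some nonzero combination of them would preserve (9), and $r$ could be perturbed in both directions.

We can therefore assign each edge of $G$ to one of its endpoints without using any endpoint twice. To do so, orient the cycle cyclically, orient all other edges away from the cycle or from a root of their component, and assign each edge to its head. It follows that
$$\sum_{e\in G}\min\{P_x,P_y\}\le\sum_{u\in V}P_u=2.$$
By (9) and Jensen's inequality,
$$I(r)=B(P)-\mathbb E_r\log\frac{\min\{P_x,P_y\}}{r(e)}\ge B(P)-\log2.$$
Since $P$ is a mixture of vertices, Proposition 1(a) gives $R_{xy}\ge B-\log2$. Theorem 1 gives the second inequality.

A decomposition with fixed marginals defines a variable $W$ that is independent of $X$ and independent of $Y$. Thus $G_{\rm PPI}\ge R_{xy}-I(P)$, and
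$$G_{\rm NNI}-G_{\rm PPI}\le A-R_{xy}\le2\log2.$$

**Step 2. Sharpness.** Take the complete $N$-ary tree of depth $N\ge2$. Vertices at even depth are inputs, and vertices at odd depth are outputs. Give mass $N^{-j-1}$ to each edge entering depth $j$, so that each layer of edges has mass $1/N$.

A vertex at depth $j$ has marginal $2N^{-j-1}$, except that the factor two is absent at depths $0$ and $N$. Averaging over the layers gives
$$I(P)=\frac{N+1}2\log N-2\log2+\frac2N\log2.$$
The constant array $z=1/(N+1)$ on the tree is a fractional matching. By Lemma 1,
$$A(P)\ge\frac{N+1}2\log N-\log\Big(1+\frac1N\Big).$$
An array on a tree is determined by its marginals, as one sees by removing leaves. Hence $R_{xy}=I(P)$ and $G_{\rm PPI}=0$. Both differences in the theorem equal $A(P)-I(P)$, which tends to $2\log2$. ∎

### Proof of Theorem 4

Consider $m$ independent pairs $e_1,\dots,e_m$ with average law $\bar P$. Let $\hat A$ be the value of $A$ at their empirical law, and let $v$ attain $A(\bar P)$. By Lemma 2, $z=\bar P/w_v$ is a fractional matching.

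**Step 1. Concentration for the fixed vector $v$.** We have $S_v\ge0$ and $\mathbb E_{\bar P}\,e^{S_v}=|z|\le k$. The function $(1+\log t)^2$ is increasing and concave for $t\ge1$, so
$$\mathbb E_{\bar P}S_v^2\le(1+\log k)^2=\sigma^2.\tag{10}$$
For $\lambda>0$, we have $e^{-\lambda S_v}\le1-\lambda S_v+\lambda^2S_v^2/2$. Independence and Markov's inequality, with $\lambda=\varepsilon/\sigma^2$, give
$$\Pr\Big\{\frac1m\sum_tS_v(e_t)<A(\bar P)-\varepsilon\Big\}\le e^{-m\varepsilon^2/(2\sigma^2)}.\tag{11}$$

**Step 2. The cost of fitting $v$.** We use the mixture argument from universal portfolios [14]. Put
$$f(v')=\prod_t\frac{w_{v'}(e_t)}{w_v(e_t)},\qquad\text{so that}\qquad\log\max_{v'}f(v')=\sum_tS_v(e_t)-m\hat A.$$
By independence and the arithmetic–geometric mean inequality,
$$\mathbb Ef(v')\le\Big(\sum_uv'_uz_u\Big)^m\le1.$$

The function $f$ is a homogeneous polynomial of degree $m$ with nonnegative coefficients. Each monomial, multiplied by its multinomial coefficient, is at most one on the simplex and has uniform average $1/\binom{m+d-1}{d-1}$. Hence $\max f$ is at most $\binom{m+d-1}{d-1}$ times the uniform average of $f$. Markov's inequality gives
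$$\Pr\Big\{\max f>\frac2\alpha\binom{m+d-1}{d-1}\Big\}\le\frac\alpha2.$$
Together with (11), this shows that $\hat A\ge A(\bar P)-\tau(m,\alpha)$ with probability at least $1-\alpha$.

**Step 3. Validity and power.** For a system that is well regulated at level $c$, Theorem 1 gives $A(\bar P)\ge c$ in every window. There are $n$ windows at time $n$, and $\sum_nn\rho_n=\rho$. The rule is therefore valid.

Now suppose the pairs in a window have law $Q$, and let $v$ attain $A(Q)$. Then $\hat A\le\frac1m\sum_tS_v(e_t)$. By (10) and Chebyshev's inequality, this average is below $A(Q)+\eta/2=c-\eta/2$ with probability at least $1-4\sigma^2/(m\eta^2)$. On that event the stopping condition holds. ∎
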